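\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{condition}{Condition E}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Full-Sample Oracle Inequalities for Ensemble Classification\\ with Arbitrary Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Clinical classification rules are often built by combining several fitted risk scores and applying a threshold. Xu et al.\ (2018) showed that choosing the weights and threshold by cross validation is asymptotically as good, under weighted misclassification loss, as an oracle choice. Their theorem requires a test set of non-negligible size, and its oracle is denied that part of the data. It gives no comparison with ensembles fitted to all $n$ observations, which are the ones used in practice.

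We remove the test set. A new selector, erasure validation, comes within $O(n^{-1/4}\sqrt{\log n})$ of the best expected risk among ensembles fitted to the full sample. This holds at every sample size and for arbitrary learners, with no assumption of stability. Its expected risk also exceeds that of the cross-validated rule by at most $3/n$, so the original guarantee is retained. We need one condition on the data, which holds if the outcome probability is bounded away from one, or if records are lost with a probability bounded away from zero. Without some condition, no procedure has a vanishing remainder. Under ours, the rate is minimax optimal.

\section{Introduction}

Suppose that a binary outcome $Y$ is to be predicted from covariates $X$, and that a library of $K$ learners is available, each of which turns a data set into a risk score. The Super Learner (SL) of van der Laan et al.\ (2007) forms a convex combination of these scores. For classification with unequal error costs, Xu et al.\ (2018) choose the coefficients and the threshold together, by minimizing cross-validated risk over $M\le n^q$ grid points. Their main theorem, derived from van der Vaart et al.\ (2006), bounds the resulting risk by that of an oracle plus $O(\log n/\sqrt n)$.

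On both sides of that inequality the library is fitted to $n-m$ observations, where the test size $m$ is proportional to $n$. A learner can be much better with $n$ observations than with $n-m$, for instance when the number of predictors is comparable to $n$. Reducing $m$ strengthens the oracle but enlarges the remainder, which has order $\sqrt{\log M/m}$. The bound is vacuous for leave-one-out splits and for $m=0$.

Later work has made the use of a given test set essentially optimal. For a fixed class of rules, Mathiasen et al.\ (2026) obtain the exact dependence on the best unweighted risk, and Gibbs and Tibshirani (2025) and Noarov and Roth (2026) serve all costs with one score. To apply these results to a fitted library, one must still set data aside. Guarantees that avoid this assume something about the learners, such as stability (Kearns and Ron, 1999; Lecu\'e and Mitchell, 2012) or linearity (Leung and Barron, 2006). Progressive validation (Blum et al., 1999) allows arbitrary learners, but it concerns their average risk over many training sizes. Luo and Barber (2024) prove that black-box tests of a learner's expected risk have little power unless the sample is much larger than the training size. We know of no earlier oracle inequality with a uniformly vanishing remainder for an arbitrary library fitted to the full sample.

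We obtain one by \textit{erasure validation}. The observations are overwritten one at a time with placeholders, and an online learning algorithm is run on this sequence in reverse. The last step of the reversed sequence is the real prediction problem. A single placeholder changes the law of the data by only $O(n^{-1/2})$, and this lets us bound the regret of that last step, where an ordinary online analysis would bound only an average over steps.

Several ingredients are borrowed. The weight update combines Prod (Cesa-Bianchi et al., 2007; Gaillard et al., 2014) with fixed share (Herbster and Warmuth, 1998). Almost zero regret to one designated expert goes back to Even-Dar et al.\ (2008) and Kapralov and Panigrahy (2011). The fact that a few artificial records can be hidden in a sample underlies sample amplification (Axelrod et al., 2020). Adding the query to the data with a provisional label is familiar from conformal prediction (Vovk et al., 2005).

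Section 2 gives the loss, the condition on the data and two examples. Section 3 recalls held-out validation. Section 4 presents erasure validation and its guarantees, Section 5 gives lower bounds, and Section 6 discusses limitations. All proofs are in the appendix.

\section{Weighted Loss and Placeholders -- Motivating Examples}

The data are $n$ independent copies of $Z=(X,Y)\sim P$, with $X$ in a standard Borel space and $Y\in\{0,1\}$. Write $\eta(x)=P(Y=1\mid X=x)$. For $\lambda\in(0,1)$, the loss of an action $a$ and the risk of a rule $Q$ are
\[
L_\lambda(y,a)=\lambda\one\{a=0,y=1\}+(1-\lambda)\one\{a=1,y=0\},\qquad
R_\lambda(Q)=\int L_\lambda(y,Q(x))\,dP(x,y).
\]
Throughout, $\E$ averages over the data and over any randomization.

A \textit{placeholder mechanism} is a known Markov kernel $T$ that produces a record from a covariate value $x$, without seeing the outcome. Let $P_T$ be the law of that record when $x$ is drawn from $P$.

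\begin{condition}
The law $P_T$ has a density $\rho$ with respect to $P$, and $\rho\le\Gamma$ for a known constant $\Gamma\ge1$.
\end{condition}

We write $\tau^2=\operatorname{Var}\rho(Z)$, so that $\tau^2\le\Gamma$ under Condition E.

\textit{Example 1: the outcome is never certain.} In the HIV monitoring problem of Xu et al., it is plausible that no pattern of clinical markers makes virological failure certain. Suppose that $\eta\le1-1/\Gamma$, and let $T$ return $(x,0)$. Then $\rho(x,y)=(1-y)/(1-\eta(x))\le\Gamma$ and $\tau^2=\E[\eta(X)/(1-\eta(X))]$. The dimension and distribution of $X$ are unrestricted, and $\eta$ need not be smooth.

\textit{Example 2: some records are lost.} Suppose that each enrolled subject yields an empty record with probability at least $1/\Gamma$. Code it as $z_0=(x_0,0)$, where $x_0$ is a special value at which every rule predicts $0$. Then $R_\lambda$ is the complete-case risk times the probability of a complete record. Condition E holds when $T$ always returns $z_0$. Nothing is assumed about the distribution of the complete records.

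\section{Super Learner with Held-Out Validation for Classification}

Let $\Psi_1,\dots,\Psi_K$ be the learners. They may be any measurable procedures, including randomized ones. For $\theta=(\alpha,c)$ in a grid $\Theta_n$ with $M$ points, let
\[
Q_\theta(P_j)(x)=\one\Big\{\sum_{k=1}^K\alpha_k\Psi_k(P_j)(x)\ge c\Big\},
\]
where the argument $P_j$ means that the library is fitted to the first $j$ observations. Joint thresholding works as follows.
\begin{enumerate}
\item For a random split $S$ with $m$ test observations, fit the library to the training part $P_S^0$.
\item Choose $\wh\theta$ to minimize the test loss of $Q_\theta(P_S^0)$, averaged over splits.
\end{enumerate}
Let $\tilde\theta$ minimize the true risk averaged over splits. For $m$ proportional to $n$ and $M\le n^q$, the theorem of Xu et al.\ is
\begin{equation}\label{old}
\E R_\lambda(Q_{\wh\theta}(P_S^0))\le \E R_\lambda(Q_{\tilde\theta}(P_S^0))+O(\log n/\sqrt n).
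\end{equation}
For general $m$, Hoeffding's inequality gives the remainder $\sqrt{2\log M/m}$.

This selector can fail for $m=1$ even under Condition E, as a standard parity example shows. Let $\lambda=1/2$ and $\eta\equiv1/4$. One candidate always predicts $0$, and has the optimal risk $1/8$. The other predicts the parity of its training labels. If the number of cases is even and positive, only the second has zero leave-one-out loss, so it is selected. This event has probability tending to $1/2$, and on it the risk averaged over splits tends to $3/16$.

\section{Super Learner with Erasure Validation for Classification}

Put $N=n+1$. The candidates $Q_k$ are the $M$ procedures $Q_\theta$ and one \textit{reference procedure} $Q_\rf$, which may be any learning algorithm. Fix a probability vector $\pi$ with positive entries on the candidates, numbers $\beta,\gamma\in(0,1/2]$ and an integer $H\ge1$. A new covariate value $x$ is classified as follows.
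\begin{enumerate}
\item Draw a placeholder from $T(x)$ and insert it at a uniformly random position among the $n$ observations. This gives a list of $N$ records.
\item Draw $J$ uniformly from $\{0,\dots,H-1\}$. For $j=1,\dots,J$, pick a position uniformly at random, and let $(x_j,y_j)$ be the record currently there. Fit the candidates to the other $n$ current records, and store their losses $\ell^{(j)}_k$ on $(x_j,y_j)$. Then overwrite that record with a draw from $T(x_j)$. Positions may repeat, and placeholders are treated like any other record.
\item Start from $w=\pi$ and process the stored losses in the reverse order $j=J,\dots,1$. A loss vector $\ell$ changes $w$ to $w'$, where
\begin{equation}\label{update}
r_k=\sum_i w_i\ell_i-\ell_k,\qquad \tilde w_k=w_k(1+\beta r_k),\qquad w'=(1-\gamma)\tilde w+\gamma\pi .
\end{equation}
\item Draw $\wh k$ from the final weights and return $\wh Q(x)=Q_{\wh k}(P_n)(x)$, using the fit to the original, unaltered data.
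\end{enumerate}
Each candidate is fitted at most $H$ times. In Example 2, Steps 1--3 do not involve $x$, so one run selects one rule for all future subjects. In Example 1 they are repeated for each query.

The default tuning is
\begin{equation}\label{tuning}
\pi_\rf=\frac nN,\quad \pi_\theta=\frac1{MN},\quad \beta^2=3\sqrt{\Gamma/N}\,\log(MN),\quad \gamma=2\beta^2,\quad H=\big\lceil\sqrt{N/\Gamma}\,\big\rceil .
\end{equation}
If this gives $\beta>1/2$, we simply use the reference procedure.

\begin{theorem}\label{main}
Assume Condition E. For every $n\ge1$, $\lambda\in(0,1)$, library and reference procedure, erasure validation with tuning \eqref{tuning} satisfies both
\begin{align}
\E R_\lambda(\wh Q)&\le \min_{\theta\in\Theta_n}\E R_\lambda(Q_\theta(P_n))+11\Big(\frac\Gamma n\Big)^{1/4}\sqrt{\log(MN)},\label{full}\\
\E R_\lambda(\wh Q)&\le \E R_\lambda(Q_\rf(P_n))+\frac3n.\label{safe}
\end{align}
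\end{theorem}

Take as reference the rule $Q_{\wh\theta}(P_S^0)$ of Section 3, with $S$ drawn at random. By \eqref{safe}, $\wh Q$ then satisfies \eqref{old} with the same oracle and the same order of remainder. By \eqref{full}, it also matches the best ensemble fitted to all the data. Any sharper bound on the expected risk of another procedure is inherited in the same way, by using that procedure as the reference.

Without the reference, the factor $\log(MN)$ becomes $\log M$. In two situations the remainder $O(\log n/\sqrt n)$ of \eqref{old} is then available with no test set.

\begin{theorem}\label{variants}
Suppose that $\rho$ exists and that $\tau/\sqrt N\le\kappa$ for some $\kappa\in(0,1/2]$. Omit the reference, and take $M\ge2$, $\pi$ uniform, $\gamma=\kappa$ and $H=\lceil1/\kappa\rceil$.
\begin{enumerate}[(a)]
\item If $\E(Y-1+\lambda)^2\le V$ and $\beta=\min\{1/2,\sqrt{5\kappa\log M/V}\}$, then
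\[
\E R_\lambda(\wh Q)\le\min_\theta\E R_\lambda(Q_\theta(P_n))+5\sqrt{V\kappa\log M}+20\kappa\log M .
\]
\item Suppose that $|\eta(X)-(1-\lambda)|\ge h>0$ almost surely, and let $\mathcal E(Q)$ be $R_\lambda(Q)$ minus the Bayes risk. For $\epsilon\in(0,1]$ and $\beta=\epsilon h/3$,
\[
\E\,\mathcal E(\wh Q)\le(1+\epsilon)\min_\theta\E\,\mathcal E(Q_\theta(P_n))+\frac{23\kappa\log M}{\epsilon h}.
\]
\item Let the candidates instead be $M$ learners with scores $p_k\in[0,1]$. Use $\tilde w_k\propto w_k\exp\{-(y-p_k)^2/2\}$ in \eqref{update}, and return the score $\wh p=\sum_kw_kp_k(P_n)$. Then
\[
\int_0^1\E R_\lambda(\one\{\wh p\ge1-\lambda\})\,d\lambda\le\min_k\int_0^1\E R_\lambda(\one\{p_k(P_n)\ge1-\lambda\})\,d\lambda+5\kappa\log M .
\]
\end{enumerate}
\end{theorem}

The integrals in (c) equal half the mean squared error, so (c) also covers the usual squared-error form of SL. Both theorems are proved in Appendix A1.

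\section{Lower Bounds}

We call a remainder $\varepsilon$ \textit{unavoidable with test size $m$} on a class of distributions if there are a covariate space and a library of $M$ binary learners $Q_1,\dots,Q_M$ with the following property. Every procedure $\wh Q$ based on all $n$ observations satisfies
\[
\E R_\lambda(\wh Q)\ge\min_k\E R_\lambda(Q_k(P_{n-m}))+\varepsilon
\]
for some distribution in the class. The procedure may know the library and need not return one of its members. These learners are the rules $Q_\theta$ for which $\alpha$ is a unit vector and the threshold is $1/2$.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $M_0$ for which the following remainders are unavoidable whenever $M\ge M_0$.
\begin{enumerate}[(a)]
\item On all distributions, with any $0\le m\le n$: \ $c\lambda(1-\lambda)\min\{1,\sqrt{\log M/(m+1)}\}$.
\item In Example 2, with $m=0$ and any $\Gamma\ge2$: \ $c\lambda(1-\lambda)\min\{1,(\Gamma/n)^{1/4}\sqrt{\log M}\}$.
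\item In Example 1, with $m=0$, $\eta\le1/2$ and $P(Y=1)=1-\lambda=\nu/n$, for any $\nu\ge1$ and all $n\ge n_0(\nu,M)$: \ $c(1-\lambda)\min\{1,\nu^{-1/4}\sqrt{\log M}\}$.
\item In Example 1, with $m=0$, $\eta\le2/3$, $\lambda=1/2$, $M=n^2$ and $n$ large: \ $cn^{-1/3}$.
\end{enumerate}
\end{theorem}

By (a), some condition on the data is needed for \eqref{full}. Without one, held-out validation has the optimal order for every $m$ at fixed $\lambda$.

Part (b) and Theorem~\ref{variants}(a), with $V=1$ and $\kappa=\sqrt{\Gamma/N}$, identify the minimax remainder under Condition E. For fixed $\lambda$ and $\Gamma\ge2$, in the worst case over libraries and placeholder mechanisms, it has order
\[
\min\{1,(\Gamma/n)^{1/4}\sqrt{\log M}\}.
\]
Part (c) gives the exact order in Example 1 for rare outcomes with $\nu$ expected cases. It matches Theorem~\ref{variants}(a) with $V=\nu/n$ and $\kappa=\sqrt{2\nu}/n$ whenever $\log M\le\sqrt\nu$. Part (d) shows that, in Example 1, the remainder in \eqref{old} is out of reach against the full-sample oracle even with equal costs.

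The oracle in \eqref{full} knows $P$ and minimizes expected risk. One cannot also let it choose after seeing the realized fits.

\begin{proposition}\label{adaptive}
Let $\lambda=1/2$. For every $n$ there are two learners such that every procedure satisfies $\E R_\lambda(\wh Q)\ge\E\min_kR_\lambda(Q_k(P_n))+1/9$ for some distribution with $\eta\le3/4$.
\end{proposition}

The proofs are in Appendices A2 and A3.

\section{Summary and Discussion}

Under Condition E, erasure validation gives the remainder that a test set of about $\sqrt{n/\Gamma}$ observations would give, while the library keeps all $n$ for fitting. It does so at a cost of at most $3/n$ relative to any reference procedure.

There are limitations. Both parts of Theorem~\ref{main} use Condition E, which \eqref{old} does not need, and the tuning uses $\Gamma$. The guarantees concern the expected risk of a randomized rule, and we retain the finite grid. When the risk of the library changes slowly with the training size, a small ordinary test set can give a better bound than \eqref{full}; that method is then the natural reference. We have not studied the procedure numerically.

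One rate remains undetermined. In Example 1, with $\lambda=1/2$, $\Gamma$ fixed and a polynomial grid, our bounds place the optimal remainder between $n^{-1/3}$ and $n^{-1/4}\sqrt{\log n}$.

\section*{Appendix}
\section*{A1. Theoretical Justification}

For a list $\bz$ of $N$ records, let $W_j(\bz)$ be the random weight vector produced by Steps 2 and 3, started from $\bz$ with $J=j$. Thus $W_0(\bz)=\pi$. The erasure performed first is processed last. Hence $W_{j+1}(\bz)$ can be generated by performing one erasure to get a list $\bz'$, generating $W_j(\bz')$, and applying one more update with the losses stored at that erasure.

To describe the real prediction, take $\bZ=(Z_1,\dots,Z_N)\sim P^N$ and an independent uniform position $I$. Regard $Z_I=(X,Y)$ as the new subject and the other records as the training data. Step 1 produces the list $\bZ'$ in which $Z_I$ is overwritten by a draw from $T(X)$. From now on,
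\begin{itemize}
\item $w=W_J(\bZ')$ is the vector used in Step 4;
\item $\ell$ is the vector of losses of the full-sample fits on $(X,Y)$;
\item $r$, $\tilde w$ and $w'$ are obtained from $w$ and $\ell$ by \eqref{update}.
\end{itemize}
This last update is used only in the analysis. By construction,
\begin{equation}\label{regret}
\E r_k=\E R_\lambda(\wh Q)-\E R_\lambda(Q_k(P_n)).
\end{equation}
Since $\sum_kw_kr_k=0$ and $|\beta r_k|\le1/2$, all the weight vectors are probability vectors. Moreover $w_k,w_k'\ge\gamma\pi_k$.

Put $\bar\rho=N^{-1}\sum_i\rho(Z_i)$. Then
\begin{equation}\label{moments}
\E\bar\rho=1,\qquad \E(\bar\rho-1)^2=\frac{\tau^2}N,\qquad \E(\bar\rho-1)_+=\tfrac12\E|\bar\rho-1|\le\frac\tau{2\sqrt N}.
\end{equation}
The next two lemmas do not use the formula for $\tilde w$, so they also apply to the update in Theorem~\ref{variants}(c).

\begin{lemma}\label{shift}
Fix $k$ and let $F(w)=-\log w_k$. Then $\E F(w)\le\E[\bar\rho F(w')]+F(\pi)/H$.
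\end{lemma}
\begin{proof}
Let $f_j(\bz)=\E F(W_j(\bz))$, which is nonnegative and bounded. Given $I=i$, the list $\bZ'$ has density $\rho(z_i)$ with respect to $P^N$. Its unconditional density is therefore $N^{-1}\sum_i\rho(z_i)$. Steps 2 and 3 use only this list and fresh randomness, so
\[
\E F(w)=\frac1H\sum_{j=0}^{H-1}\E[\bar\rho f_j(\bZ)].
\]
The passage from $\bZ$ to $\bZ'$ is itself one erasure, with stored losses $\ell$. Given $\bZ$ and $J=j$, the vector $w'$ thus has the law of $W_{j+1}(\bZ)$, and
\[
\E[\bar\rho F(w')]=\frac1H\sum_{j=1}^{H}\E[\bar\rho f_j(\bZ)].
\]
Subtract, and use $f_0=F(\pi)$ and $f_H\ge0$.
\end{proof}

\begin{lemma}\label{onestep}
For every candidate $k$,
\[
\E\log\frac{\tilde w_k}{w_k}\le\Delta_k:=2\gamma+\frac{\tau^2}{4N\gamma}+\Big(\frac\tau{2\sqrt N}+\frac1H\Big)\log\frac1{\pi_k}.
\]
\end{lemma}
\begin{proof}
Let $u=\log(\pi_k/w_k')$, so that $(1-\gamma)\tilde w_k=w_k'(1-\gamma e^u)$. Since $-\log(1-\gamma)\le2\gamma$,
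\[
\log(\tilde w_k/w_k)\le F(w)-F(w')-\gamma e^u+2\gamma .
\]
By Lemma~\ref{shift}, the expectation is at most $\E[(\bar\rho-1)F(w')-\gamma e^u]+2\gamma+F(\pi)/H$. Now $0\le F(w')=F(\pi)+u$ and $e^u\ge u_+^2$. Therefore
\[
(\bar\rho-1)F(w')-\gamma e^u\le(\bar\rho-1)_+\{F(\pi)+u_+\}-\gamma u_+^2\le(\bar\rho-1)_+F(\pi)+\frac{(\bar\rho-1)^2}{4\gamma}.
\]
Apply \eqref{moments}.
\end{proof}

For the update \eqref{update}, the inequality $\log(1+x)\ge x-x^2$ on $[-1/2,1/2]$ now gives
\begin{equation}\label{master}
\E r_k\le\beta\,\E r_k^2+\Delta_k/\beta .
\end{equation}
The losses of the two actions differ by $|Y-1+\lambda|$. By Jensen's inequality,
\begin{equation}\label{variance}
\E r_k^2\le\E\big[(Y-1+\lambda)^2\one\{\wh Q(X)\ne Q_k(P_n)(X)\}\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\kappa=\sqrt{\Gamma/N}$ and $\Lambda=\log(MN)$, so that $\beta^2=3\kappa\Lambda$. The remainder in \eqref{full} is at least $6\beta$, so both claims are trivial if $\beta>1/2$. Assume $\beta\le1/2$. This forces $N\ge64$, $\Lambda\ge1$ and $\Gamma\le N/144$.

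For $\theta\in\Theta_n$ we have $\log(1/\pi_\theta)=\Lambda$. Both $\tau/\sqrt N$ and $1/H$ are at most $\kappa$. Hence
\[
\Delta_\theta\le4\beta^2+\frac\kappa{24\Lambda}+\frac32\kappa\Lambda\le5\beta^2 .
\]
Since $|r_\theta|\le1$, inequality \eqref{master} gives $\E r_\theta\le6\beta$. With \eqref{regret}, this proves \eqref{full}.

For \eqref{safe}, take $F(w)=-\log w_\rf$ and $r=r_\rf$. The losses lie in $[0,1]$, so $r^2\le|r|\le1-w_\rf\le F(w)$. Thus
\[
F(\tilde w)\le F(w)-\beta r+\beta^2r^2\le(1+\beta^2)F(w)-\beta r .
\]
Convexity gives $F(w')\le(1-\gamma)F(\tilde w)+\gamma F(\pi)$. Also $(1-\gamma)^{-1}\ge(1+\beta^2)^2$, because $\gamma=2\beta^2$. Combining these facts,
\[
\beta r\le(1+\beta^2)\big\{F(w)-(1+\beta^2)F(w')\big\}+2\gamma F(\pi).
\]
Lemma~\ref{shift} then yields
\begin{equation}\label{safe2}
\beta\,\E r\le2\,\E\big[(\bar\rho-1-\beta^2)_+F(w')\big]+2(\gamma+1/H)F(\pi).
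\end{equation}
Here $F(\pi)\le1/n$ and $2(\gamma+1/H)\le5\beta^2$. The multiplicative Chernoff bound, applied to $\rho(Z_i)/\Gamma\in[0,1]$, gives
\[
\Pr(\bar\rho>1+\beta^2)\le\exp\{-N\beta^4/(3\Gamma)\}=e^{-3\Lambda^2}\le N^{-3}.
\]
Finally, $\bar\rho\le\Gamma\le N/144$, $F(w')\le\log(1/(\gamma\pi_\rf))\le\log N$ and $\beta\ge N^{-1/4}$. Dividing \eqref{safe2} by $\beta$,
\[
\E r\le\frac{N^{1/4}\log N}{72N^2}+\frac{5\beta}n\le\frac3n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{variants}]
With this tuning, $\Delta_k\le\frac94\kappa+\frac32\kappa\log M\le5\kappa\log M$.

(a) By \eqref{master} and \eqref{variance}, $\E r_k\le\beta V+5\kappa\log M/\beta$. If $\beta<1/2$, this equals $2\sqrt{5V\kappa\log M}$. Otherwise $V\le20\kappa\log M$, and the bound is at most $20\kappa\log M$.

(b) Let $Q^*$ be the Bayes rule. Then $\mathcal E(Q)=\int|\eta-1+\lambda|\one\{Q\ne Q^*\}\,dP\ge hP(Q\ne Q^*)$. Put $\wh e=\E\,\mathcal E(\wh Q)$ and $e=\E\,\mathcal E(Q_\theta(P_n))$. By \eqref{variance}, $\E r_\theta^2\le(\wh e+e)/h$. So \eqref{master} gives
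\[
\wh e-e\le\frac\epsilon3(\wh e+e)+\frac{15\kappa\log M}{\epsilon h}.
\]
Rearrange, using $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ and $1/(1-\epsilon/3)\le3/2$.

(c) The function $p\mapsto\exp\{-(y-p)^2/2\}$ is concave on $[0,1]$. Hence
\[
\log(\tilde w_k/w_k)\ge\tfrac12\{Y-\wh p(X)\}^2-\tfrac12\{Y-p_k(P_n)(X)\}^2 .
\]
Apply Lemma~\ref{onestep} and the identity $\int_0^1L_\lambda(y,\one\{p\ge1-\lambda\})\,d\lambda=(y-p)^2/2$.
\end{proof}

\section*{A2. Lower Bounds from Hidden Hyperplanes}

In this construction each learner carries a stored batch of vectors. One batch is informative, and the sample is too small to reveal which.

Fix integers $t_0\ge0$ and $1\le s\le d$. Let $C_0$ be an absolute integer constant, chosen below, and put $b=C_0d$ and $D=t_0+b+4d$. Let $v_1,\dots,v_s$ be independent uniform unit vectors in $\mathbb R^D$. On $(\mathbb R^D)^s$, let $G$ be the standard Gaussian law, and let $G_v$ be the product of the standard Gaussian laws on the hyperplanes $v_l^\perp$.

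Draw $k^*$ uniformly from $\{1,\dots,M\}$, independently of $v$. Given $(v,k^*)$, draw the following independently:
\begin{itemize}
\item batches $\mathcal B=(B_1,\dots,B_M)$, with $B_{k^*}\sim G_v^b$ and $B_k\sim G^b$ for $k\ne k^*$;
\item vectors $a,a_1,a_2,\dots$ with law $G_v$, and a vector $a'$ with law $G$.
\end{itemize}

\begin{lemma}\label{planes}
There are absolute constants $c_0>0$ and $C_0$ such that the following hold if $M\ge C_0(1+C_0)^s$, with $\delta=c_0\sqrt{s/d}$.
\begin{enumerate}[(i)]
\item Some binary test $\phi$, computed from $B_{k^*},a_1,\dots,a_{t_0}$, has $\E\phi(a)-\E\phi(a')\ge\delta$.
\item The laws of $(\mathcal B,a_1,\dots,a_{t_0+d},a)$ and $(\mathcal B,a_1,\dots,a_{t_0+d},a')$ are within $\delta/4$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In component $l$, let $\Pi_l$ project onto the orthogonal complement of the $t_0+b$ available vectors. Almost surely its range has dimension $4d$ and contains $v_l$. Let $\phi(x)=\one\{\sum_l\|\Pi_lx_l\|^2\le u\}$. For independent $U\sim\chi^2_{(4d-1)s}$ and $U'\sim\chi^2_s$,
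\[
\E\phi(a)-\E\phi(a')=\Pr(U\le u<U+U')\ge\Pr(u-s/4<U\le u)\Pr(U'\ge s/4).
\]
The last factor is at least $3/16$ by the Paley--Zygmund inequality. By Chebyshev's inequality, $U$ lies in an interval of length $12\sqrt{ds}$ with probability at least $3/4$. At most $50\sqrt{d/s}$ half-open intervals of length $s/4$ cover it. Choosing the most likely one proves (i) with $c_0=1/400$.

(ii) Consider one component after $t$ draws from $G_v$, and put $j=D-t\ge3$. By rotation invariance, the hidden vector is conditionally uniform on the unit sphere of the $j$-dimensional complement of the draws. The projection of the next draw on this complement is therefore spherically symmetric, with squared length $U\sim\chi^2_{j-1}$. Its remaining part is an independent standard Gaussian.

The conditional density of the next draw, relative to the standard Gaussian, is thus the ratio of the $\chi^2_{j-1}$ and $\chi^2_j$ densities. This ratio is $\psi_j=c_jU^{-1/2}$, with $c_j=\E(\chi^2_{j-1})^{1/2}\le\sqrt{j-1}$. Under the conditional law of that draw,
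\begin{equation}\label{psi}
\E\psi_j=c_j^2\,\E(\chi^2_j)^{-1}\le\frac{j-1}{j-2},\qquad \E\log\psi_j\le\frac1{j-2}.
\end{equation}

Let $t_1=t_0+2d$, and let $g$ be the conditional density of $B_{k^*}$ given $a_1,\dots,a_{t_1}$, relative to $G^b$. Successive conditioning in \eqref{psi} gives
\[
\E g(B_{k^*})\le\Big(\prod_{j=2d+1}^{2d+b}\frac{j-1}{j-2}\Big)^s=\Big(1+\frac b{2d-1}\Big)^s\le(1+C_0)^s .
\]
Each of the other batches has $\E g(B_k)=1$. The conditional density of $\mathcal B$ relative to $G^{bM}$ is $M^{-1}\sum_kg(B_k)$. Mutual information is at most the mean divergence of the conditional law from any fixed law. By Jensen's inequality,
\[
I(\mathcal B;a_1,\dots,a_{t_1})\le\log\{1+(1+C_0)^s/M\}\le1/C_0 .
\]

By the chain rule, some $t\in[t_0+d,t_1)$ has $I(\mathcal B;a_{t+1}\mid a_1,\dots,a_t)\le1/(C_0d)$. The Kullback--Leibler divergence of the law of $(\mathcal B,a_1,\dots,a_t,a_{t+1})$ from that of $(\mathcal B,a_1,\dots,a_t,a')$ equals this conditional information plus $s\,\E\log\psi_{D-t}$. Since $D-t-2\ge b$, the sum is at most $2s/(C_0d)$. Pinsker's inequality bounds the total variation distance by $\sqrt{s/(C_0d)}$. Discard the surplus draws and take $C_0=16/c_0^2$.
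\end{proof}

Given $d$ and $M\ge M_0:=C_0(1+C_0)$, we always take the largest $s\le d$ permitted by the lemma. Then $\delta\ge c\min\{1,\sqrt{\log M/d}\}$, where $c$ denotes a positive absolute constant that may change between occurrences. When $P(Y=1)=1-\lambda$,
\begin{equation}\label{adv}
R_\lambda(Q)=\lambda(1-\lambda)\{1-\mathrm{adv}(Q)\},\qquad \mathrm{adv}(Q)=P(Q=1\mid Y=1)-P(Q=1\mid Y=0).
\end{equation}
We call $\mathrm{adv}(Q)$ the advantage of $Q$.

\begin{proof}[Proof of Theorem~\ref{lower}(a)--(c)]
In each part we specify a distribution $P_v$. Given $\mathcal B$, define learner $k$ to be the Bayes rule based on its training data, the query, $\mathcal B$ and the information that $k^*=k$. Call $Q_{k^*}$ the informed rule. The uninformed rule is the Bayes rule based on all $n$ observations, the query and $\mathcal B$.

It suffices to bound below the difference of their risks, averaged over $(\mathcal B,k^*,v)$. Indeed, we can then fix a value of $\mathcal B$ at which the conditional difference is at least as large, and this fixes the library. No procedure has smaller conditional average risk than the uninformed rule. Hence each procedure suffers that difference for some $(k^*,v)$.

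(a) Let $P_v(Y=1)=1-\lambda$ and $X=(x^0,x^1)$. Given $Y$, draw $x^Y\sim G_v$ and $x^{1-Y}\sim G$ independently. Each labeled observation supplies one draw from $G_v$ and independent noise. Take $t_0=n-m$ and $d=m+1$.

Applying test (i) to $x^1$ shows that the informed rule has mean advantage at least $\delta$. For the uninformed rule, compare each class with the law in which both halves of the query come from $G$. Two applications of (ii) bound its mean advantage by $\delta/2$. By \eqref{adv}, the risks differ by at least $\lambda(1-\lambda)\delta/2$.

(b) Use $z_0$ with probability $1/\Gamma$, and the distribution from (a) otherwise. The number $N_1$ of complete training records is independent of $(\mathcal B,k^*,v)$ and has variance at most $n/\Gamma$. Take $d=\lceil4\sqrt{n/\Gamma}\,\rceil$. By Chebyshev's inequality, we can choose $t_0$ with $\Pr(t_0\le N_1\le t_0+d)\ge3/4$.

Both rules see the same training data, so the informed rule is at least as good for every value of $N_1$. For values in $[t_0,t_0+d]$, the comparison in (a) applies whenever the query is complete, which has probability at least $1/2$. The risks therefore differ by at least $3\lambda(1-\lambda)\delta/16$.

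(c) Let $P_v(Y=1)=\nu/n$. Draw $X\sim G$ if $Y=0$. If $Y=1$, let $X=\sqrt{1-\sigma^2}\,a+\sigma\xi$, with independent $a\sim G_v$ and $\xi\sim G$. The number $N_1$ of training cases has mean $\nu$ and variance at most $\nu$. With $d=\lceil4\sqrt\nu\,\rceil$, we can choose $t_0$ depending only on $\nu$ so that $\Pr(t_0\le N_1\le t_0+d)\ge3/4$.

The statistic in test (i) is almost surely continuous at the unperturbed vectors, and its law has no atoms. So for some $\sigma=\sigma(\nu,M)>0$, the test keeps mean advantage at least $3\delta/4$ when applied to perturbed vectors. The perturbation is a Markov kernel that preserves $G$. Hence (ii) bounds the uninformed mean advantage by $\delta/4$ when $N_1\le t_0+d$. Conditioning on $N_1$ as in (b), the risks differ by at least $3\lambda(1-\lambda)\delta/8$.

It remains to check the bound on $\eta$. For cases, the variance is $\sigma^2$ along each $v_l$ and one in the orthogonal directions. Their density relative to $G$ is thus at most $\sigma^{-s}$. So $\eta\le1/2$ and $\lambda\ge1/2$ once $n\ge2\nu\sigma^{-s}$.
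\end{proof}

\section*{A3. Lower Bounds with Equal Costs}

We use the following case of Theorem 1.1 of Bloemendal and Vir\'ag (2013). Let $A$ be a $D\times t$ matrix of independent standard Gaussians, where $t,D\to\infty$ and $D/t$ has a finite positive limit. For a unit vector $v$, put $\Sigma_\zeta=I+(\zeta-1)vv^\top$, and let $\mu(\zeta)$ be the largest eigenvalue of $A^\top\Sigma_\zeta A$. Put $g=(t^{-1/2}+D^{-1/2})^{-2/3}$. If $g\{1-\sqrt{t/D}(\zeta-1)\}\to\omega\in\mathbb R$, then
\[
g^2(tD)^{-1/2}\big\{\mu(\zeta)-(\sqrt t+\sqrt D)^2\big\}
\]
converges in law to minus the lowest eigenvalue of the stochastic Airy operator with boundary condition $f'(0)=\omega f(0)$.

That eigenvalue is strictly increasing in $\omega$, since $\omega$ enters the quadratic form through $\omega f(0)^2$ and the ground state has $f(0)\ne0$. Different values of $\omega$ therefore give different limit laws.

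\begin{proof}[Proof of Theorem~\ref{lower}(d)]
Put $t_\pm=\lfloor n/2\pm\sqrt n\log n\rfloor$ and $D=\lceil(t_++1)/4\rceil+3$. Let $Y$ be a fair bit. Given $Y$, the covariate consists of $M=n^2$ independent Gaussian blocks in $\mathbb R^D$. All are standard, except that block $k^*$ has covariance $\Sigma_{3/2}$ when $Y=0$. The index $k^*$ and the unit vector $v$ are independent and uniform.

The density of controls relative to cases is at least $\sqrt{2/3}$, so $\eta\le2/3$. The number of training controls lies in $[t_-,t_+]$ except with probability $O(1/n)$.

We first bound the advantage of any procedure, by the usual second moment calculation for spiked models (Perry et al., 2018). For two unit vectors with inner product $u$, the product of the two one-block likelihood ratios has null expectation $(1-u^2/4)^{-1/2}\le(1-u^2)^{-1/8}$. For independent uniform vectors, $u$ has density at most $\sqrt D(1-u^2)^{(D-3)/2}$.

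For $t\le t_++1$ controls and a fixed $k^*$, the likelihood ratio averaged over $v$ thus has second moment at most $2\sqrt D$. Averaging also over $k^*$ gives a chi-squared divergence of at most $2\sqrt D/M$ from the standard Gaussian law. The training data and query together are therefore within $O(n^{-3/4})$ of pure noise in total variation, for either label of the query. Every procedure has mean advantage $O(n^{-3/4})$.

Learner $k$ computes the leading unit eigenvector $\xi$ of the second-moment matrix of block $k$, using $t_-$ controls. It predicts $1$ when $|\xi^\top x_k|\le1$. If there are too few controls, it predicts $0$. For $k=k^*$, the variance of $\xi^\top x_k$ is $1$ for cases and $1+(\xi^\top v)^2/2$ for controls. The advantage is thus at least $c(\xi^\top v)^2$.

To bound this overlap, take $t=t_-$, $\zeta=3/2$ and $\zeta'=3/2-n^{-1/3}$, with the same matrix $A$. These correspond to $\omega=0$ and to a finite $\omega>0$. The limit laws differ and $\mu(\zeta)\ge\mu(\zeta')$. Hence, for large $n$, we have $\mu(\zeta)-\mu(\zeta')\ge cn^{1/3}$ with probability at least $c$.

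Let $e$ be the leading unit eigenvector of $A^\top\Sigma_\zeta A$, so that $\xi=\Sigma_\zeta^{1/2}Ae/\sqrt{\mu(\zeta)}$. Using $e$ in the Rayleigh quotient for $\mu(\zeta')$,
\[
\mu(\zeta)-\mu(\zeta')\le n^{-1/3}(v^\top Ae)^2\le n^{-1/3}\mu(\zeta)(\xi^\top v)^2 .
\]
Since $\mu(\zeta)/n$ converges in probability to a constant, $\E(\xi^\top v)^2\ge cn^{-1/3}$. The result follows from \eqref{adv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{adaptive}]
We use additive secret sharing. Take $n_*$ indices. Draw independent fair bits $f(i)$ for each index $i$, and $e(C)$ for each set $C$ of $n$ indices. For each $C$ and $i\notin C$, independently draw $n+1$ bits that are uniform subject to having sum $f(i)+e(C)$ modulo two. Give one of these shares to each member of $C\cup\{i\}$.

An observation picks a uniform index $i$. Its covariate lists $i$ and all the shares held by $i$, and its outcome has $\eta=\frac34f(i)$. We let $n_*\to\infty$, so that repeated indices have vanishing probability.

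Given training indices $C$ and query index $i$, the first learner reconstructs $f(i)+e(C)$ modulo two, and the second returns its complement. Both predict $0$ if an index repeats. One of them agrees with $f$ outside $C$, so the average of $\min_kR_{1/2}(Q_k(P_n))$ tends to $1/16$.

On the other hand, $n+1$ distinct covariates hold complete sets of shares for only $n+1$ bits, and each of those bits is masked by a different $e(C)$. These covariates are therefore independent of $f$. Given all that a procedure sees, the query outcome equals one with probability $3/8$. Its average risk is at least $3/16-o(1)$, uniformly over procedures. The difference exceeds $1/9$ for large $n_*$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. \textit{ICML}.
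\item Bloemendal, A., and Vir\'ag, B. (2013). Limits of spiked random matrices I. \textit{Probability Theory and Related Fields}, 156.
\item Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. \textit{COLT}.
\item Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \textit{Machine Learning}, 66.
\item Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs.\ regret to the average. \textit{Machine Learning}, 72.
\item Gaillard, P., Stoltz, G., and van Erven, T. (2014). A second-order bound with excess losses. \textit{COLT}.
\item Gibbs, I., and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
\item Herbster, M., and Warmuth, M. K. (1998). Tracking the best expert. \textit{Machine Learning}, 32.
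\item Kapralov, M., and Panigrahy, R. (2011). Prediction strategies without loss. \textit{NIPS}.
\item Kearns, M., and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \textit{Neural Computation}, 11.
\item Lecu\'e, G., and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. \textit{Electronic Journal of Statistics}, 6.
\item Leung, G., and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \textit{IEEE Transactions on Information Theory}, 52.
\item Luo, Y., and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv preprint.
\item Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.
\item Noarov, G., and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
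\item Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \textit{Annals of Statistics}, 46.
\item van der Laan, M. J., Polley, E. C., and Hubbard, A. E. (2007). Super learner. \textit{Statistical Applications in Genetics and Molecular Biology}, 6.
\item van der Vaart, A. W., Dudoit, S., and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. \textit{Statistics \& Decisions}, 24.
\item Vovk, V., Gammerman, A., and Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer.
\item Xu, Y., Liu, T., Daniels, M. J., Kantor, R., Mwangi, A., and Hogan, J. W. (2018). Classification using ensemble learning under weighted misclassification loss. arXiv preprint.
\end{list}

\end{document}
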